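# A study of the weak dependence needed for whitening in the Lasso and generalized least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the dependence of bounded stationary regression errors must decay if, after whitening by their covariance matrix, they are to obey the central limit theorem as independent errors do. The spectral density is allowed to vanish. Consider all errors whose dependence coefficients are $O(e^{-w(r)})$. The generalized least squares estimate is asymptotically normal, and the whitened Lasso has the limit law of Knight and Fu, throughout this class if and only if $w(r)/\log r\to\infty$ for strong mixing, $\sum w(r)r^{-3/2}=\infty$ for causal weak dependence, and $\sum w(r)r^{-2}=\infty$ for noncausal weak dependence. Below the last two thresholds, a single error sequence produces every centred normal scale mixture as a subsequential limit, the Cauchy law included.

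## 1 Introduction

Consider the linear model
$$Y_t=X_t'\beta+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$
or $Y=X\beta+\epsilon$ in matrix form. Here $\beta\in\mathbb R^M$ with $M$ fixed. The design may depend on $n$ and is nonrandom unless stated otherwise. Let $\Sigma_n$ be the covariance matrix of the errors. Bunea and Gupta, see [5], study the estimate
$$\hat\beta_n=\operatorname*{argmin}_{b\in\mathbb R^M}\ \frac1n(Y-Xb)'\Sigma_n^{-1}(Y-Xb)+\lambda_n\|b\|_{\ell_1}, \tag{2}$$
which is the Lasso applied to the whitened data $\Sigma_n^{-1/2}Y$ and $\Sigma_n^{-1/2}X$. For $\lambda_n=0$ it is the generalized least squares (GLS) estimate.

The whitened errors are uncorrelated, but need not be independent. To obtain a limit law for weakly dependent errors, [5] adds an assumption (Assumption 2.3 there): the terms of $X'\Sigma_n^{-1}\epsilon$ must meet the conditions of the central limit theorem of Coulon-Prieur and Doukhan, see [7]. We ask: *how weak must the dependence be for no such assumption to be needed?*

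The difficulty is that weak dependence gives no lower bound on $\Sigma_n$. Whitening can therefore magnify a component of the errors so faint that the dependence coefficients hardly register it. Both a causal and a noncausal form of weak dependence appear in [5]. They lead to different answers, and strong mixing leads to a third. For coefficients of order $e^{-w(r)}$, the necessary and sufficient conditions are
$$\begin{array}{ll}
\text{strong mixing }(\alpha): & w(r)/\log r\to\infty,\\[2pt]
\text{causal weak dependence }(\theta): & \sum_{r\ge1} w(r)\,r^{-3/2}=\infty,\\[2pt]
\text{noncausal weak dependence }(\zeta): & \sum_{r\ge1} w(r)\,r^{-2}=\infty.
\end{array}\tag{3}$$
No polynomial rate is enough in any of the three settings. The rate $e^{-\sqrt r}$ is enough in the causal setting, whereas $e^{-r^{0.99}}$ is not enough in the noncausal one.

For independent errors the limit law of the Lasso is due to Knight and Fu (2000), see [15]. Autoregressive errors are treated by Wang, Li and Tsai (2007), see [21], and by Nobari and Gibberd (2024), see [17]. Asymptotic normality of GLS was proved by Amemiya (1973), see [2], and Nguyen (2019), see [16], for linear processes with a positive spectral density. Hannan (1973), see [10], allows strongly mixing errors, again with weights built from a positive spectral density. The theorem of Peligrad and Utev (1997), see [19], on weighted sums of mixing variables requires standardized weights of bounded Euclidean norm. GLS weights can violate this as soon as the spectral density has a zero. For densities with zeros, the *variance* of the GLS estimate of a mean has been studied at length, see Adenstedt [1] and the recent survey of Ginovyan [9]. We know of no earlier necessary and sufficient rate for its limit law.

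Several of our tools are classical. The method of cumulants is as in Brillinger [3]. Dividing out a spectral zero extends the coboundary representation in Ibragimov and Linnik [13]. Restrictions on the spectral zeros of mixing *Gaussian* sequences, obtained by comparing past and future, belong to the theory of Helson and Sarason [11]. The two series in (3) are those of the Denjoy–Carleman theorem and of its one-sided analogue, see Carleson [6]. The latter also underlies Pavlov's threshold $e^{-\sqrt r}$ in operator theory, see [18]. Building counterexamples from independent components along sparse sample sizes is a standard device, see Herrndorf [12].

In Section 2 we prove that (3) is sufficient, by dividing the zeros out of the cumulant spectra of all orders. In Section 3 we prove that it is necessary. Section 4 concludes, and the Appendices contain the auxiliary results.

### 1.1 Weak dependence and rates

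An *error sequence* is a strictly stationary, bounded, centred real sequence $(\epsilon_t)_{t\in\mathbb Z}$ with positive variance. Its strong mixing coefficient is
$$\alpha(r)=\sup\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ E\in\sigma(\epsilon_t,t\le0),\ F\in\sigma(\epsilon_t,t\ge r)\}.$$
The other two coefficients are of the type introduced by Doukhan and Louhichi, see [8]. Take indices $i_1<\dots<i_p$ and $j_1<\dots<j_q$ with $j_1\ge i_p+r$, and measurable functions $h_1,h_2$ bounded by 1. Let Lip denote the Lipschitz constant for the $\ell_1$ norm. Then $\theta(r)$ and $\zeta(r)$ are the smallest numbers for which
$$|\mathrm{Cov}(h_1(\epsilon_{i_1},\dots,\epsilon_{i_p}),h_2(\epsilon_{j_1},\dots,\epsilon_{j_q}))|\le
\begin{cases}q\,\mathrm{Lip}(h_2)\,\theta(r),\\ \min(p,q)\,\mathrm{Lip}(h_1)\mathrm{Lip}(h_2)\,\zeta(r),\end{cases}$$
whenever the Lipschitz constants involved are finite. We write $\kappa$ for any one of $\alpha,\theta,\zeta$. If $\kappa(r)\to0$, the covariances tend to zero, so every $\Sigma_n$ is invertible, see [4, Proposition 5.1.1].

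A *rate* is a continuous, increasing, unbounded, concave function $w:[0,\infty)\to[0,\infty)$ such that $w(e^s)$ is convex for large $s$. A rate is subadditive, and $w(Rr)\le Rw(r)$ for $R\ge1$. Also $w(r)/\log r$ has a limit in $(0,\infty]$. Each condition in (3) forces this limit to be infinite.

We put $z=e^{i\omega}$, and $\int$ without limits is the average over the unit circle. The spectral density $f$ is normalized by $\mathbb E\epsilon_0\epsilon_t=\int z^tf$, and $\Sigma_n(f)$ is the corresponding covariance matrix. We identify $v\in\mathbb R^n$ with the polynomial $v(z)=\sum v_tz^{t-1}$, so that $v'\Sigma_n(f)v=\int|v|^2f$. The norm $\|\cdot\|$ is Euclidean. A zero of a smooth function is *flat* if all derivatives vanish there. The letter $K$ denotes constants that do not depend on $n$. Finally, $E_m(z)=(1+z+\dots+z^{m-1})/m$.

## 2 Results concerning the limit law after whitening

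### 2.1 Study of the limit law when the spectral density may vanish

We use two assumptions.

**Assumption 2.1** For large $n$ the matrix $X$ has rank $M$, and $\max_{t\le n}X_t'(X'\Sigma_n^{-1}X)^{-1}X_t\to0$.

**Assumption 2.2** The error sequence has $\kappa(r)=O(e^{-w(r)})$ for some $\kappa\in\{\alpha,\theta,\zeta\}$ and some rate $w$ satisfying the corresponding condition in (3).

**Theorem 2.1:** Under Assumptions 2.1 and 2.2,
$$(X'\Sigma_n^{-1}X)^{-1/2}X'\Sigma_n^{-1}\epsilon\xrightarrow{d}N(0,I_M). \tag{4}$$
If also $X'\Sigma_n^{-1}X/n$ tends to a positive definite matrix $C$ and $\sqrt n\lambda_n\to\lambda_0<\infty$, then
$$\sqrt n(\hat\beta_n-\beta)\xrightarrow{d}\operatorname{argmin}V, \tag{5}$$
where $S\sim N(0,C)$ and
$$V(u)=-2u'S+u'Cu+\lambda_0\sum_{j=1}^M\big[u_j\,\mathrm{sgn}(\beta_j)I(\beta_j\ne0)+|u_j|I(\beta_j=0)\big].$$

**Note:** Since $\Sigma_n\le\|f\|_\infty I_n$, Assumption 2.1 holds whenever the ordinary leverages tend to zero uniformly. In the setting of (5) it reads $\max_t\|X_t\|^2/n\to0$, which is the condition used in [15] for independent errors. Designs independent of the errors are covered by conditioning.

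**Proof:** By Propositions 2.1 and 2.2 below, $f$ is smooth and has no flat zero. Its zeros are therefore finitely many and of even order, so
$$f=|P|^2g, \tag{6}$$
where $P$ is a real polynomial with all its zeros on the circle, and $g$ is continuous and positive.

Fix a unit vector $u\in\mathbb R^M$. Put $x=X(X'\Sigma_n^{-1}X)^{-1/2}u$ and $v=\Sigma_n^{-1}x$. Then $\mathrm{Var}(v'\epsilon)=1$ and $\max_t|x_t|\to0$. Let $b_t$ be the coefficients of the polynomial $b=Pv$. By (6), $\sum b_t^2\le1/\min g$. Propositions 2.3 and 2.4 give, for every $p\ge3$,
$$|\mathrm{cum}_p(v'\epsilon)|\le K_p\max_t|b_t|^{p-2}\to0.$$
The method of moments and the Cramér–Wold device yield (4).

The vector $\sqrt n(\hat\beta_n-\beta)$ minimizes the convex function
$$V_n(u)=-\frac{2}{\sqrt n}u'X'\Sigma_n^{-1}\epsilon+\frac1nu'X'\Sigma_n^{-1}Xu+n\lambda_n\sum_j\Big(\Big|\beta_j+\frac{u_j}{\sqrt n}\Big|-|\beta_j|\Big).$$
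By (4), its finite dimensional distributions converge to those of $V$, which has a unique minimizer. For convex functions this implies convergence in law of the minimizers, as in [15]. ■

Write $c_p(t_1,\dots,t_p)$ for the joint cumulant of $\epsilon_{t_1},\dots,\epsilon_{t_p}$. The next four propositions are all under Assumption 2.2.

**Proposition 2.1:** Each $c_p$, $p\ge2$, decays faster than any power of $\max_jt_j-\min_jt_j$. In particular $f$ exists and is smooth.

**Proof:** Order the indices and let $r$ be the largest gap between consecutive ones. Replace the block after this gap by an independent copy. Products of bounded variables are bounded Lipschitz functions of them, so each mixed moment changes by at most $K_p\kappa(r)$. The new joint cumulant is zero. Hence $|c_p|\le K_pe^{-w(r)}$, where $r\ge(\max t_j-\min t_j)/p$ and $w(r)/\log r\to\infty$. ■

**Proposition 2.2:** The spectral density has no flat zero.

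**Proof:** Suppose that $\omega_0$ is a flat zero.

*The case $\kappa=\zeta$.* The covariances are $O(e^{-w(|t|)})$, so Theorem A.1(i) gives $f=0$. This contradicts the positivity of the variance.

*The case $\kappa=\theta$.* Let $\mathcal F_s=\sigma(\epsilon_t,t\le s)$. Take for $h_1$ the sign of $\mathbb E(\epsilon_t|\epsilon_{-N},\dots,\epsilon_0)$ and let $N\to\infty$. This gives $\|\mathbb E(\epsilon_t|\mathcal F_0)\|_1\le\theta(t)$ for $t\ge1$. By boundedness, the variables
$$D_t=\mathbb E(\epsilon_t|\mathcal F_0)-\mathbb E(\epsilon_t|\mathcal F_{-1}),\qquad t\ge0,$$
satisfy $\|D_t\|_2\le Ke^{-w(t)/2}$. Expanding $\epsilon_0$ and $\epsilon_t$ in martingale differences gives $\mathbb E\epsilon_0\epsilon_t=\sum_{j\ge0}\mathbb ED_jD_{j+t}$, that is,
$$f(z)=\mathbb E\Big|\sum_{t\ge0}D_tz^t\Big|^2.$$
For fixed $s$, the smooth function $\sum_{t\ge0}\mathbb E(D_sD_t)z^t$ is thus bounded in modulus by $\|D_s\|_2\sqrt f$. It has a flat zero, so it vanishes by Theorem A.1(ii). Hence $D_s=0$ for all $s$, and again $f=0$.

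*The case $\kappa=\alpha$.* Let $Q(z)=(1-2z\cos\omega_0+z^2)^m$ and $d=2m$. Since $f$ is even, $f/|Q|^2$ is bounded for every $m$. Let $\eta_t$ be the image of $z^t/Q(z)$ under the isometry of $L^2(f)$ that sends $z^t$ to $\epsilon_t$. The $\eta_t$ are real and identically distributed, and $\epsilon_0$ is a linear combination of $\eta_0,\dots,\eta_d$.

We have $|1-a|\le2|1-\rho a|$ for $|a|=1$ and $0<\rho<1$. By dominated convergence, both $1/Q(\rho z)$ and $z^{-d}/Q(\rho/z)$ tend to $1/Q(z)$ in $L^2(f)$ as $\rho\uparrow1$. Thus $\eta_0$ is measurable, up to null sets, with respect to both $\sigma(\epsilon_t,t\ge0)$ and $\sigma(\epsilon_t,t\le-d)$. Every event $F\in\sigma(\eta_0)$ therefore satisfies
$$\mathbb P(F)(1-\mathbb P(F))\le\alpha(d).$$
Apply this to $\{\eta_0>\mu\}$ and $\{\eta_0<\mu\}$, where $\mu$ is a median. We get $\mathbb P(\eta_0\ne\mu)\le4\alpha(d)$. So $\epsilon_0$ has an atom of mass at least $1-4(d+1)\alpha(d)$. Letting $m\to\infty$ shows that $\epsilon_0$ is constant, a contradiction. ■

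**Proposition 2.3:** For every $p\ge3$ there is $K_p$ such that, for all $n$ and $v\in\mathbb R^n$, with $b=Pv$,
$$|\mathrm{cum}_p(v'\epsilon)|\le K_p\sum_t|b_t|^p.$$

**Proof:** On the torus $H=\{(z_1,\dots,z_p):|z_j|=1,\ z_1\cdots z_p=1\}$ define
$$f_p=\sum_{t_1,\dots,t_{p-1}}c_p(t_1,\dots,t_{p-1},0)\,z_1^{-t_1}\cdots z_{p-1}^{-t_{p-1}}.$$
This function is smooth by Proposition 2.1. It is symmetric in $z_1,\dots,z_p$, and $\mathrm{cum}_p(v'\epsilon)$ is the average over $H$ of $f_p\prod_jv(z_j)$.

Fix $t_2,\dots,t_{p-1}$. By the moment–cumulant formula, $c_p(t,t_2,\dots,t_{p-1},0)=\mathbb E(\epsilon_tW)$ for a bounded variable $W$ that does not depend on $t$. Put $\phi(z)=\sum_t\mathbb E(\epsilon_tW)z^{-t}$. The Cauchy–Schwarz inequality gives
$$\Big|\int a\phi\Big|^2\le\mathbb EW^2\int|a|^2f$$
for trigonometric polynomials $a$, and hence for continuous $a$. Take $a=\bar\phi/(f+\delta)$ and let $\delta\downarrow0$. We obtain $\int|\phi|^2/f<\infty$. At each zero of $P$, the smooth function $\phi$ must therefore vanish to at least the same order as $P$.

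Differentiating the series for $f_p$ term by term and using Taylor's formula, we get $|f_p|\le K|P(z_1)|$. By symmetry,
$$|f_p|\le K|P(z_j)|,\qquad j=1,\dots,p. \tag{7}$$

We claim that $g_p=f_p/\prod_jP(z_j)$ is smooth. Divide by the linear factors one at a time. Suppose the current quotient is smooth and the next factor is $z_j-a$. By (7), the quotient vanishes at every point of the hypersurface $\{z_j=a\}$ at which $P(z_i)\ne0$ for all $i\ne j$. Since $p\ge3$, such points are dense in the hypersurface. So the quotient vanishes on all of it, and by Taylor's formula it remains smooth after division by $z_j-a$. This proves the claim.

The Fourier coefficients $\hat g_p(s)$, $s\in\mathbb Z^{p-1}$, are thus absolutely summable, and
$$\mathrm{cum}_p(v'\epsilon)=\sum_s\hat g_p(s)\sum_tb_{t-s_1}\cdots b_{t-s_{p-1}}b_t.$$
Hölder's inequality completes the proof. ■

**Proposition 2.4:** If $x'\Sigma_n^{-1}x=1$ and $\max_t|x_t|\to0$, then $v=\Sigma_n^{-1}x$ and $b=Pv$ satisfy $\max_t|b_t|\to0$.

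**Proof:** In $L^2(g)$ the function $b$ has norm 1, it lies in the span of $\{z^sP:0\le s<n\}$, and $\langle b,z^sP\rangle=x_{s+1}$ for these $s$.

Suppose that $|b_{t_n}|\ge\delta>0$ along a subsequence, where $0\le t_n<n+\deg P$. Along a further subsequence $z^{-t_n}b$ has a weak limit $b_\infty$. This limit is nonzero, because the zeroth Fourier coefficient is a continuous functional on $L^2(g)$. We may also assume that each endpoint of $J_n=\{-t_n,\dots,n-1-t_n\}$ is constant or moves outward to infinity. Let $J$ be the limiting interval, and $\mathcal H$ the closed span of $\{z^sP:s\in J\}$.

Then $z^{-t_n}b\in\mathcal H$, so $b_\infty\in\mathcal H$. But for $s\in J$ we have $\langle b_\infty,z^sP\rangle=\lim x_{s+t_n+1}=0$. Hence $b_\infty=0$, a contradiction. ■

### 2.2 Illustrative examples

Theorem 2.1 covers every $m$-dependent error sequence and every error sequence with geometrically decaying coefficients, linear or not. For instance, let $\epsilon_t=\xi_t-\xi_{t-1}$, where $(\xi_t)$ is a geometrically mixing error sequence. The partial sums of $\epsilon_t$ are bounded, so the standardized sample mean is not asymptotically normal. The standardized GLS estimate of the mean is.

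The borderline cases are as follows, with $w$ specified for large $r$.

| Coefficient | $w(r)$ | (3) holds if and only if |
|---|---|---|
| $\alpha$ | $(\log r)^b$, $b\ge1$ | $b>1$ |
| $\theta$ | $\sqrt r/(\log r)^b$, $b\ge0$ | $b\le1$ |
| $\zeta$ | $r/(\log r)^b$, $b\ge0$ | $b\le1$ |

## 3 Results concerning the necessity of the rates

We now take a single regressor $x$. The standardized GLS error is
$$T_n(x)=\frac{x'\Sigma_n^{-1}\epsilon}{(x'\Sigma_n^{-1}x)^{1/2}}.$$
We consider two designs: the constant regressor $x=\mathbf 1$, and a vector of i.i.d. standard normal variables independent of the errors.

Both constructions below use the following observation. Fix $n$ and an error sequence with $\Sigma_n$ invertible. Then $T_n(x)$ depends continuously on $(\Sigma_n,\epsilon,x/\|x\|)$. By compactness:

**(S)** Adding an independent error sequence with a sufficiently small uniform bound, and updating $\Sigma_n$, changes $T_n(x)$ as little as we wish, uniformly in $x\ne0$.

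### 3.1 Study of causal and noncausal weak dependence

**Theorem 3.1:** Let $\kappa\in\{\theta,\zeta\}$ and let $w$ be a rate that violates the corresponding condition in (3). There is an error sequence with $\kappa(r)=O(e^{-w(r)})$ and bounded spectral density that has the following property. For every random variable $\sigma\ge0$ with $\mathbb E\sigma^2\le1$ there is a subsequence along which, for both designs,
$$T_n(x)\xrightarrow{d}\sigma Z,$$
where $Z$ is standard normal and independent of $\sigma$.

**Note:** For an arbitrary $\sigma\ge0$, apply the theorem to $\min(\sigma,j)/j$. A diagonal argument gives $jT_{n_j}(x)\xrightarrow{d}\sigma Z$ for suitable $n_j$. Thus, after renormalization, every centred normal scale mixture is a subsequential limit, including the Cauchy law. The errors constructed are ergodic, so for the Gaussian design the unwhitened score $x'\epsilon/\sqrt n$ is asymptotically normal, as one sees by conditioning on $\epsilon$. The loss of normality is caused by whitening.

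The proof uses two notions. A *shift* is a centred sequence $\epsilon_t=\Phi((\xi_{t-j})_{j\in\mathbb Z})$, with $\xi_t$ i.i.d., such that
$$|\Phi(y)-\Phi(y')|\le\sum_j\Delta_jI(y_j\ne y_j').$$
Its *size* is $\sum_j\Delta_je^{w(|j|)}$, and it is *causal* if $\Delta_j=0$ for $j<0$. The size bounds $|\epsilon_t|$. A sum of independent shifts is a shift whose size is at most the sum of the sizes.

A *filter* is a function $A=\sum_ja_jz^j$ with real coefficients, $|A|\le1$ and $\|A\|_w=\sum|a_j|e^{w(|j|)}<\infty$. When $\kappa=\theta$ we also require $a_j=0$ for $j<0$. Proposition B.1 provides a nonempty family $\mathcal A$ of filters, and numbers $L_n(A)$, such that for every $A\in\mathcal A$:

**(F1)** $L_n(A)/w(n)\to\infty$, and for each $n$ some $k\in\mathbb R^n$ satisfies $k(1)=1$, $|k|\le1$ and $|Ak|\le e^{-L_n(A)}$ on the circle.

**(F2)** For every $\delta>0$ there is $B\in\mathcal A$ with $|A|\le|B|$ such that $\Sigma_n(|B|^2)\ge e^{-\delta L_n(A)}I_n$ for infinitely many $n$.

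**Proof of Theorem 3.1:** The laws of bounded $\sigma\ge0$ with $\mathbb E\sigma^2=1$ are weakly dense among those with $\mathbb E\sigma^2\le1$: truncate, and then move a small mass far out. List a countable dense family of them as $\sigma^{(1)},\sigma^{(2)},\dots$, repeating each member infinitely often.

Start from the zero sequence and apply Proposition 3.2 below repeatedly. Step $j$ adds an independent shift and gives $n_j>n_{j-1}$ such that, for the sum of the first $j$ shifts and both designs, $T_{n_j}(x)$ is within $1/j$ in $L^2$ of a variable distributed as $\sigma^{(j)}Z$. By (S) there is $\rho_j>0$ such that further additions of total size at most $\rho_j$ move $T_{n_j}(x)$ by at most $1/j$. At step $j$ we choose the size below $2^{-j}\min(1,\rho_1,\dots,\rho_{j-1})$.

The sum of all the shifts then has the required limits. It has size at most 1 and is causal if $\kappa=\theta$. Proposition A.1 gives the remaining assertions. ■

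The first proposition shows that a very faint component can carry almost all the variance of the GLS estimate.

**Proposition 3.1:** Let $f_0\le K_0|A|^2$ be a spectral density, with $A\in\mathcal A$. Let $\delta$ and $B$ be as in (F2), and write $L=L_n(A)$. For every sufficiently large $n$ given by (F2) there is $c\in[e^{-2L},e^{-L}]$ such that, with
$$\Sigma=\Sigma_n(f_0+c|B|^2),\qquad v=\Sigma^{-1}x/(x'\Sigma^{-1}x)^{1/2},$$
both designs satisfy $\mathbb E\,v'\Sigma_n(f_0)v\le3\delta$.

**Proof:** Put $\mathcal I(c)=c\,x'\Sigma^{-1}x$. Differentiation gives
$$\frac{d\log\mathcal I(c)}{d\log c}=1-c\,v'\Sigma_n(|B|^2)v=v'\Sigma_n(f_0)v. \tag{8}$$
By (F2), $\mathcal I(e^{-L})\le e^{\delta L}\|x\|^2$. At $c=e^{-2L}$ the vector $k$ of (F1) has $k'\Sigma k\le(K_0+1)c$. The Cauchy–Schwarz inequality then gives $\mathcal I(e^{-2L})\ge(k'x)^2/(K_0+1)$.

For $x=\mathbf 1$ we have $k'x=1$. For the Gaussian design, $k'x$ is centred normal with variance $\|k\|^2\ge1/n$. In both cases $\mathbb E\log(k'x)^2\ge-\log n-K$ and $\mathbb E\log\|x\|^2\le\log n$.

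Integrate (8) over $\log c\in[-2L,-L]$, take expectations, and add the results for the two designs. The total is at most $2\delta L+O(\log n)$. This is at most $3\delta L$ for large $n$, because $\log n=O(w(n))=o(L)$. The integrands are nonnegative and the interval has length $L$, so a suitable $c$ exists. ■

We now give the faint component a slowly varying random volatility.

**Proposition 3.2:** Let $\epsilon^0$ be an error sequence, or zero, with spectral density $f_0\le K_0|A|^2$ for some $A\in\mathcal A$. Let $\sigma\ge0$ be bounded with $\mathbb E\sigma^2=1$, and let $\eta>0$. There are arbitrarily large $n$, and for each of them an independent shift $\epsilon^1$ of size at most $\eta$, causal if $\kappa=\theta$, such that:

1. The spectral density of $\epsilon^0+\epsilon^1$ is at most $(K_0+1)|B|^2$ for some $B\in\mathcal A$.
2. For the errors $\epsilon^0+\epsilon^1$ and both designs, $T_n(x)$ is within $\eta$ in $L^2$ of a variable distributed as $\sigma Z$.

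**Proof:** Fix $K_w\ge1$ with $\log r\le K_ww(r)$ for large $r$, and let $0<\delta<1/(8K_w)$. Take $B,n,L,c,v$ from Proposition 3.1, and write $B=\sum B_jz^j$. Let $m$ be the least integer with $w(m)\ge\delta L$, and let $R=\lfloor1/(8\delta)\rfloor$. For large $n$,
$$m\ge n,\qquad w(m)\le2\delta L,\qquad w(Rm)\le L/4.$$

Let $U_t,s_t,G_t$, $t\in\mathbb Z$, be independent variables that are respectively uniform, distributed as $\sigma$, and standard normal. Let $\tau(t)$ be the index of the smallest $U_j$ with $t-Rm<j\le t$, and put $\sigma_t=s_{\tau(t)}$. Choose a bounded odd function $\psi$, depending only on $\delta$, with $\mathbb E\psi(G_0)^2=1$ and $\mathbb E(\psi(G_0)-G_0)^2\le\delta$. Define
$$e_t=\sigma_t\psi(G_t),\qquad\epsilon_t^1=\sqrt c\sum_jB_je_{t-j}.$$
The $e_t$ are uncorrelated with variance 1. Thus $\epsilon^1$ has spectral density $c|B|^2$, which gives assertion 1. Each $e_t$ is a bounded function of the last $Rm$ triples $(U_j,s_j,G_j)$. So $\epsilon^1$ is a shift, causal if $\kappa=\theta$, of size at most
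$$2\|e_0\|_\infty\|B\|_w\,Rm\,e^{w(Rm)}\sqrt c\le Ke^{(2K_w\delta-1/4)L}\to0.$$

Next write
$$T_n(x)=v'\epsilon^0+\sum_tu_te_t,\qquad u_t=\sqrt c\sum_{s=1}^nv_sB_{s-t}.$$
Here $\|u\|^2=1-v'\Sigma_n(f_0)v\in(0,1]$. Proposition 3.1 gives
$$\mathbb E(v'\epsilon^0)^2\le3\delta,\qquad\mathbb E(1-\|u\|)^2\le3\delta.$$
By (F2), $c\|v\|^2\le e^{\delta L}$. Young's convolution inequality then gives, for large $n$,
$$\sum_{|t|>2m}u_t^2\le c\|v\|^2\Big(\sum_{|j|>m}|B_j|\Big)^2\le\|B\|_w^2e^{-\delta L}\le\delta.$$

We have $\tau(t)=\tau(0)$ whenever the smallest $U_j$ in the union of the two windows lies in their intersection. Hence, for $|t|\le2m$, $\mathbb P(\tau(t)\ne\tau(0))\le4/R$ and $\mathbb E(\sigma_t-\sigma_0)^2\le8/R$. By orthogonality of the terms,
$$\mathbb E\Big(\sum_tu_t\sigma_t(\psi(G_t)-G_t)\Big)^2\le\delta,\qquad
\mathbb E\Big(\sum_tu_t(\sigma_t-\sigma_0)G_t\Big)^2\le\frac8R+2\delta.$$
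Finally $Z=\sum u_tG_t/\|u\|$ is standard normal and independent of $\sigma_0$. The four bounds show that $\|T_n(x)-\sigma_0Z\|_2$ is at most an absolute constant times $\sqrt\delta$. Choose $\delta$ small and then $n$ large. ■

### 3.2 Study of strong mixing

If the first condition in (3) fails, then $e^{-w(r)}\ge r^{-a}$ for some integer $a\ge1$ and all large $r$. It is therefore enough to treat polynomial rates.

**Theorem 3.2:** Let $a\ge1$ be an integer, and let $\Lambda$ be the orthonormal Legendre polynomial of degree $q=a+3$ on $[0,1]$. There is an error sequence with $\alpha(r)=O(r^{-a})$ and bounded spectral density for which a subsequence of $T_n(\mathbf 1)$ converges to the compound Poisson law with characteristic function
$$y\mapsto\exp\Big(-\int_0^1[1-\cos(y\Lambda(s))]\,ds\Big). \tag{9}$$

**Proof:** For an integer $m$ put $N=m^{a+1}$ and $n=mN$. Let $\xi_t$ be i.i.d., equal to $\pm1$ with probability $1/(2n)$ each and to 0 otherwise. Set
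$$\epsilon^{[m]}_t=\frac1m\sum_{i=0}^q(-1)^i\binom qi\xi_{t+im}.$$
This sequence is bounded by $2^q/m$ and has spectral density $c|1-z^m|^{2q}$, where $c=m^{-a-4}$. Our errors are a sum of independent sequences $\epsilon^{[m_j]}$ with $m_{j+1}\ge2m_j$, so their spectral density is bounded.

In the component $\epsilon^{[m]}$, the times $t\le0$ and $t\ge r$ share only the $\xi_t$ with $r\le t\le qm$. Setting all shared variables to zero makes the two halves independent. It alters the path with probability at most $p=\sum_{j:\,qm_j\ge r}qm_j^{-a-1}$. Hence $\alpha(r)\le3p=O(r^{-a})$.

Let $\epsilon^0$ be a finite sum of components, so that its spectral density satisfies $f_0\le K_0|1-z|^{2q}$. We show that $T_n(\mathbf 1)$, computed for $\epsilon^0+\epsilon^{[m]}$, converges to (9) as $m\to\infty$. The theorem then follows from (S), by letting the $m_j$ grow fast enough.

Let $\mu_N$ be the minimum of $\|u\|^2$ over the affine space
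$$\{u=(1-z^m)^qv:\ \deg v<mN,\ v(1)=1\},$$
and let $u^*$ be the minimizer. Write $v=\sum_{0\le i<m}z^iv^{(i)}(z^m)$. The coefficient vectors of $(1-z)^qv^{(i)}$ are exactly the vectors on $\{0,\dots,N+q-1\}$ orthogonal to all polynomials of degree less than $q$. Their inner product with $s^q$ is $(-1)^qq!\,v^{(i)}(1)$. Let $\pi_N$ be the monic orthogonal polynomial of degree $q$ on this set. It follows that
$$u^*_{i+ms}=\frac{(-1)^qq!\,\pi_N(s)}{m\|\pi_N\|^2},\qquad\mu_N=\frac{(q!)^2}{m\|\pi_N\|^2}.$$
By convergence of Riemann sums, $N^{-q}\pi_N(Ns)$ tends coefficientwise to the monic multiple of $\Lambda$. Hence $\mu_{N-q}/\mu_N\to1$, and uniformly in $i$ and $s$,
$$\sqrt n\,u^*_{i+ms}/\|u^*\|=(-1)^q\Lambda(s/N)+o(1). \tag{10}$$

Take the $v$ that attains $\mu_{N-q}$ and multiply it by $E_m^q$. This gives a linear unbiased estimate of the mean from $n$ observations. Since $|E_m|\le1$ and $|(1-z)E_m|=|1-z^m|/m$, its variance is at most
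$$(K_0m^{-2q}+c)\mu_{N-q}=(1+o(1))c\mu_N.$$
Now let $v$ be the GLS weights, with $v(1)=1$, and let $u=(1-z^m)^qv$. The variance of the GLS estimate is no larger than this, and it equals
$$\int|v|^2f_0+c\mu_N+c\|u-u^*\|^2.$$
So the first and third terms are $o(c\mu_N)$, and
$$T_n(\mathbf 1)=\frac{\sqrt n}{\|u^*\|}\sum_tu_t^*\xi_{t+1}+o_P(1).$$
By (10), the characteristic function of this sum of independent variables tends to (9). ■

**Corollary 3.1:** Fix $\kappa\in\{\alpha,\theta,\zeta\}$ and a rate $w$. Each of the following statements holds for all error sequences with $\kappa(r)=O(e^{-w(r)})$ if and only if $w$ satisfies the corresponding condition in (3):

1. $T_n(\mathbf 1)\xrightarrow{d}N(0,1)$.
2. The limit (4) holds for all designs satisfying Assumption 2.1.
3. The limit (5) holds for all $\beta$ and all designs and penalties as in Theorem 2.1.

**Proof:** Sufficiency is Theorem 2.1. If (3) fails, take the errors of Theorem 3.1 or 3.2, for which statement 1 fails. The design $X_t=(n/\mathbf 1'\Sigma_n^{-1}\mathbf 1)^{1/2}$ is bounded by $\|f\|_\infty^{1/2}$ and has $X'\Sigma_n^{-1}X=n$. It satisfies all the design conditions, and the left side of (4) is $T_n(\mathbf 1)$. So statement 2 fails. For $\beta=1$, soft thresholding gives
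$$\sqrt n(\hat\beta_n-1)=T_n(\mathbf 1)-\lambda_0/2+o_P(1),$$
whereas $\operatorname{argmin}V\sim N(-\lambda_0/2,1)$. So statement 3 fails, for every $\lambda_0$. ■

## 4 Conclusion

Under (3), the additional central limit assumption of [5] can be replaced by the design condition already needed for independent errors. When (3) fails, weak dependence alone does not determine the limit law of the estimate (2).

The three thresholds come from spectral zeros. When the dependence decays faster than every power, zeros of finite order can be divided out of all the cumulant spectra and do no harm. Strong mixing at such a rate already excludes flat zeros, because these would force past and future to share a random variable. Weak dependence excludes them only through quasi-analyticity. This sets in near $e^{-\sqrt r}$ for one-sided expansions and near $e^{-r}$ for two-sided ones.

Our results concern bounded errors, fixed $M$ and known $\Sigma_n$, and the non-normal limits are taken along subsequences. We have not treated model selection with $M>n$.

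## Appendix A

### Quasi-analyticity and the dependence of shifts

The following theorem is classical, see [6] and [20]. We include its reduction to the Denjoy–Carleman theorem.

**Theorem A.1:** Let $w$ be a rate, and let $A=\sum_ta_tz^t$ be smooth, with $a_t=O(e^{-w(|t|)})$ and a flat zero $z_0$ on the circle. Then $A=0$ if either

(i) $\sum w(r)r^{-2}=\infty$, or

(ii) $a_t=0$ for $t<0$ and $\sum w(r)r^{-3/2}=\infty$.

**Proof:** In case (i) put $\nu=\sum a_tz_0^t\delta_t$ and $W(x)=(w(x)-w(0))/2$. In case (ii) put $\nu=\sum a_tz_0^t(\delta_{\sqrt t}+\delta_{-\sqrt t})$ and $W(x)=(w(x^2)-w(0))/2$. In both cases all moments of $\nu$ vanish, $e^{W(|x|)}$ is $|\nu|$-integrable, and $\int_1^\infty W(x)x^{-2}dx=\infty$.

The Fourier transform $\hat\nu$ is flat at 0 and satisfies $|\hat\nu^{(l)}|\le KM_l$, where $M_l=\sup_{x\ge0}x^le^{-W(x)}$ is log-convex. The Denjoy–Carleman theorem [20, Theorem 19.11] says that such a function vanishes if
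$$\int_1^\infty x^{-2}\log\sup_l(x^l/M_l)\,dx=\infty.$$
For large $x$, take for $l$ the integer part of the slope of the convex function $W(e^s)$ at $s=\log x$. This gives $x^l/M_l\ge e^{W(x)}/x$, so the integral diverges and $\nu=0$. ■

**Proposition A.1:** A shift of size at most 1 has summable covariances and $\zeta(r)\le e^{-w(r)}$. If it is causal, then also $\theta(r)\le e^{-w(r)}$.

**Proof:** Put $\Gamma(l)=\sum_j\Delta_j\Delta_{j+l}$. Subadditivity of $w$ gives $\sum_l\Gamma(l)e^{w(|l|)}\le1$. With respect to $\sigma(\xi_t,t\le s)$, the martingale difference of $h_1(\epsilon_{i_1},\dots,\epsilon_{i_p})$ at time $s$ is bounded by $\mathrm{Lip}(h_1)\sum_a\Delta_{i_a-s}$, and similarly for $h_2$. The covariance is therefore at most
$$\mathrm{Lip}(h_1)\mathrm{Lip}(h_2)\sum_{a,b}\Gamma(j_b-i_a)\le\min(p,q)\,\mathrm{Lip}(h_1)\mathrm{Lip}(h_2)\sum_{l\ge r}\Gamma(l).$$
The same argument gives $|\mathbb E\epsilon_0\epsilon_l|\le\Gamma(l)$.

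In the causal case, replace the $\xi_t$ with $t\le i_p$ by independent copies inside $h_2$. The result has the same law, is independent of $h_1$, and differs from the original by at most $q\,\mathrm{Lip}(h_2)\sum_{j\ge r}\Delta_j$. ■

## Appendix B

### Construction of the filters

**Proposition B.1:** Under the hypotheses of Theorem 3.1 there is a nonempty family of filters satisfying (F1) and (F2).

**Proof:** All our filters will be Lipschitz and not identically zero. Define
$$L_n^*(A)=\max\{-\log\|Ak\|_\infty:\ k\text{ a complex polynomial},\ \deg k<n,\ \|k\|_\infty=1\}.$$
Let $L_n(A)\le L_n^*(A)$ be the same maximum restricted to real $k$ with $k(1)=1$. The second part of (F1) then holds by definition.

If $\|k\|_\infty=1$, Bernstein's inequality shows that $Bk$ has Lipschitz constant at most $Kn$. Hence $\int|Bk|^2\ge\|Bk\|_\infty^3/(Kn)$, and so
$$\Sigma_n(|B|^2)\ge(Kn)^{-1}e^{-3L_n^*(B)}I_n.$$
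Once (F1) is known, $\log n=o(L_n(A))$. For (F2) it then suffices to find, for every $\delta>0$, a filter $B\in\mathcal A$ with $|A|\le|B|$ and
$$L_n^*(B)\le\delta L_n(A)\quad\text{for infinitely many }n. \tag{11}$$

We need an upper bound on $L_n^*(B)$. Let $k$ be extremal, and let $z_0$ be a point of the circle with $|k(z_0)|=1$. By reflecting zeros we may assume that $k$ has none in the open disc. For $|a|\ge1$ and $0<\rho<1$ we have $|\rho z_0-a|\ge\rho|z_0-a|$, so $|k(\rho z_0)|\ge\rho^n$. Let $\Pi$ be the Poisson kernel at $\rho z_0$. It satisfies $0\le\Pi\le2/(1-\rho)$ and $\int\Pi=1$. By subharmonicity,
$$n\log\rho\le\int\Pi\log|k|\le\int\Pi\,\min\{0,-L_n^*(B)-\log|B|\}. \tag{12}$$

*The noncausal case.* Here $\sum w(r)r^{-2}<\infty$, so $w(n)=o(n)$. Let $\mathcal A$ consist of all nonzero Lipschitz filters that vanish near $z=1$. The choice $k=((1+z)/2)^{n-1}$ shows that $\liminf L_n(A)/n>0$, which gives (F1).

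Given a small $b>0$, we follow Ingham, see [14]. Put $N_i=\lceil w(2^{i+1})\rceil+3i$, so that $\sum N_i2^{-i}<\infty$. Let $\nu$ be the law of a sum of independent variables, $N_i$ of which are uniform on $[-e2^{-i},e2^{-i}]$ for each $i\ge i_0$. For large $i_0$, its support lies in $[-b/4,b/4]$. For $i\ge i_0$ and $2^i\le r<2^{i+1}$,
$$|\hat\nu(r)|\le e^{-N_i}\le Kr^{-3}e^{-w(r)}.$$
Thus $B=1-I_{[-b/2,b/2]}*\nu$, as a function of $\omega\in[-\pi,\pi]$, belongs to $\mathcal A$ and equals 1 for $|\omega|>b$. For small $b$ we have $|A|\le B$.

With $\rho=1-2b$, the kernel $\Pi$ gives mass at most $1/\pi$ to $|\omega|\le b$. So (12) yields $L_n^*(B)\le-2n\log(1-2b)$. Taking $b$ small proves (11).

*The causal case.* Here $\sum w(r)r^{-3/2}<\infty$, so $w(n)=o(\sqrt n)$ and $\sum w(4^i)2^{-i}<\infty$. Choose $N_i>0$ with $N_i/w(4^i)\to\infty$ and $S_0=\sum_{i\ge1}N_i2^{-i}<\infty$. Define
$$F(z)=\sum_{i\ge1}N_i\log\Big(1+\frac{2^{-i}}{1-z}\Big),\qquad A_s=e^{-sF},\qquad\mathcal A=\{A_s:0<s\le1\}.$$
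The function $F$ is analytic off $[1,\infty)$, and
$$|F'(z)|\le S_0/\mathrm{dist}(z,[1,\infty))^2. \tag{13}$$
Every term of $F$ has nonnegative real part in the disc, and this real part tends to infinity as $z\to1$. So $A_s$ is continuous on the closed disc, with $|A_s|\le1$ and real Taylor coefficients. On the circle $|A_s|=e^{-sG(\omega)}$, where
$$G(\omega)=\frac12\sum_iN_i\log\big[(1+2^{-i-1})^2+4^{-i-1}\cot^2(\omega/2)\big].$$
The function $G$ is even and decreasing on $(0,\pi]$. By Fatou's lemma $\int G\le F(0)\le S_0$. Also $G(\omega)\ge N_i$ for $|\omega|\le2^{-i-2}$. By concavity of $w$ it follows that
$$G(K/\sqrt r)/w(r)\to\infty\quad\text{for every fixed }K>0. \tag{14}$$

We check that $A_s$ is a Lipschitz filter. For large $r$ define $\omega_r\in(0,\pi/2)$ by $\sin^2\omega_r=2S_0/r$. In the region $|z|\ge1$, $\omega_r\le|\arg z|\le\pi$, inequality (13) gives $|zF'(z)|\le r/2$. Hence $|A_s(\tau e^{i\omega})|\le\tau^{r/2}|A_s(e^{i\omega})|$ there.

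In Cauchy's formula for the $r$th Taylor coefficient $a_r$, we may therefore push the arc $|\omega|\ge\omega_r$ out to infinity. What remains is the arc $|\omega|\le\omega_r$ and two rays, so
$$|a_r|\le\frac{2\omega_r+4/r}{2\pi}\,e^{-sG(\omega_r)}.$$
By (14), $a_r=O(e^{-Kw(r)})$ for every $K$. Since $\log r=O(w(r))$, the function $A_s$ is smooth and $\|A_s\|_w<\infty$.

Fix $A=A_s$. For (F1) take $m=\lfloor\sqrt n\rfloor$ and $k=E_m^m$. Since $|E_m|\le1/e$ for $9/m\le|\omega|\le\pi$,
$$L_n(A)\ge\min\{m,sG(9/m)\}.$$
Both terms on the right, divided by $w(n)$, tend to infinity.

It remains to prove (11), for which we use three estimates. First, (12) with $\rho=1-n^{-1/2}$ gives $L_n^*(A)\le K\sqrt n$. Hence, for any integer $N\ge1$,
$$L^*_{2Nn}(A)\le(2N)^{2/3}L_n^*(A)\quad\text{for infinitely many }n. \tag{15}$$
Otherwise $L_n^*(A)$ would grow at least like $n^{2/3}$ along a geometric sequence.

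Second, let $B=A_{s/N}$, so that $|A|\le|B|$. Since $|Ak^N|=|Bk|^N$,
$$NL_{2n}^*(B)\le L_{2Nn}^*(A). \tag{16}$$

Third, let $k$ be extremal for $L_n^*(A)$, with $|k(z_0)|=1$ and $z_0=e^{i\omega_0}$. Since $|A(z_0)|\le e^{-L_n^*(A)}\to0$, we have $|\omega_0|\le\pi/4$ for large $n$. The polynomial $\tilde k(z)=k(z_0z)\overline{k(z_0\bar z)}$ is real, has degree less than $2n$, and satisfies $\tilde k(1)=1$ and
$$|\tilde k(e^{i\omega})|=|k(e^{i(\omega_0+\omega)})|\,|k(e^{i(\omega_0-\omega)})|\le1.$$
If $|\omega|\le\pi/2$, one of $\omega_0\pm\omega$ has modulus in $[|\omega|,\pi]$. If $\pi/2<|\omega|\le\pi$, both are at distance at least $\pi/4$ from $2\pi\mathbb Z$. By monotonicity of $G$, in either case $|A\tilde k|\le e^{G(\pi/4)-L_n^*(A)}$. So for large $n$,
$$L_n^*(A)\le2L_{2n}(A). \tag{17}$$

Combining (15), (16) and (17), we get $L_{2n}^*(B)\le4N^{-1/3}L_{2n}(A)$ for infinitely many $n$. Taking $N$ large proves (11). ■
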